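\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\setcitestyle{square,aysep={},yysep={;}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{A short proof of stability and convergence\\ for FOLLOW learning in recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a recurrent network learns by local plasticity, its weights should stay bounded and its prediction errors should die out. Gilra and Gerstner showed, under idealizing assumptions, that Feedback-based Online Local Learning Of Weights (FOLLOW) is uniformly stable and that its error tends to zero. Their argument combines a separation of time scales, a linearization, a Lyapunov function and Barb\u{a}lat's lemma. Here, we obtain the theorem from two scalar inequalities. The squared error $q$ and the usual Lyapunov function $V$ satisfy $\dot V\le-\lambda q$ and $\dot q\le\mu V$. Hence neither $V$ nor $\mu V^2+\lambda q^2$ can increase, which forces $q$ to zero. The proof invokes no stability or convergence lemma, gives an explicit threshold for the feedback gain, and assumes neither bounded weights nor slow learning. It also extends to the slower error filter used in the original simulations.
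\end{abstract}

\section{Introduction}

\paragraph{}
To anticipate the effect of a motor command, an animal needs a model of its own body. A neural circuit that learns such a model faces a difficulty: each synapse sees only local signals, while any change of a recurrent weight affects the whole circuit. The FOLLOW scheme \citep{gg17} addresses this by injecting the output error into the neurons, where it both corrects the activity and instructs plasticity. The scheme has been used to learn forward models of non-linear systems and inverse models for arm control \citep{gg17,gg18}.

\paragraph{}
The main theorem of \citet{gg17} states that FOLLOW learning is globally uniformly stable and that the error vanishes asymptotically. Their proof compares the learning network with an ideal target network. It freezes the weights, finds a momentary fixed point, and examines its Jacobian, in order to argue that the two networks have nearly the same activity. It then neglects the remaining difference and follows the standard route of adaptive control \citep{na89,is12}: a quadratic Lyapunov function, then Barb\u{a}lat's lemma. \citet{alemi17} use the same quadratic function for efficient balanced networks. \citet{bs21} treat general adaptive predictors, and control the difference between learner and target through a contraction condition. Convergence again rests on the Barb\u{a}lat argument, in which one shows that the error is square integrable, bounds its derivative, and appeals to the lemma.

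\paragraph{}
Here, we replace both the fixed-point analysis and the Barb\u{a}lat argument by one extra quantity that cannot increase. Beyond differentiation and the Cauchy--Schwarz inequality, we need only the fact that a non-negative, non-increasing function has a limit.

\section{Results}

\paragraph{}
We write the network of \citet{gg17} in matrix form. The vector $r(t)$ lists the activities of all presynaptic neurons, recurrent and feedforward. These are spike trains filtered by $\kappa(t)=e^{-t/\tau_s}/\tau_s$. The matrix $W$ holds the corresponding plastic weights. The network output $\hat x$ is a fixed linear readout of the recurrent activities, and its deviation from the observed reference $x$ is $\epsilon=x-\hat x$. Fixed encoding weights $E$ project this error onto the neurons. The filtered, projected error $z=E(\epsilon*\kappa)$ obeys
\begin{equation}\label{eq:filter}
\tau_s\dot z=-z+E(x-\hat x).
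\end{equation}
Before gains and biases are applied, the recurrent neurons receive the input $Wr+kz$, where $k$ is the feedback gain. The learning rule is
\begin{equation}\label{eq:rule}
\dot W_{ij}=\eta_j\,z_i\,r_j ,
\end{equation}
with constants $\eta_j>0$, so that feedforward and recurrent synapses may learn at different rates.

\paragraph{}
We use three assumptions of the original proof. Methods subsection \ref{sec:assumptions} gives the correspondence in detail. First, encoding and readout form an \emph{auto-encoder}, so that re-encoding the output returns the input:
\begin{equation}\label{eq:auto}
E\hat x=Wr+kz.
\end{equation}
Second, the reference is \emph{realizable}. That is, it is the output of a target copy of the network that has constant weights $W^*$, activities $r^*$ and no error feedback:
\begin{equation}\label{eq:target}
Ex=W^*r^*.
\end{equation}
Third, population activity depends \emph{smoothly} on the represented state. Of this assumption we need only the consequence that, for some constant $L\ge0$,
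\begin{equation}\label{eq:smooth}
|W^*(r^*-r)|\le L|z|.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm of the entries of a vector or matrix.

\subsection*{Learning is stable and the error vanishes above an explicit gain}

\begin{theorem}
Let $k+1>L$, and suppose that \eqref{eq:filter}--\eqref{eq:smooth} hold for $t\ge t_0$ with bounded activities $r$. Then, for all initial values of $z$ and $W$:
\begin{enumerate}
\item[(i)] The state $(z,W)=(0,W^*)$ is globally uniformly stable. Specifically,
\[
|z(t)|^2+|W(t)-W^*|^2\le C\bigl(|z(t_0)|^2+|W(t_0)-W^*|^2\bigr)\qquad(t\ge t_0),
\]
where $C$ depends only on $\tau_s$ and the learning rates.
\item[(ii)] The error $z(t)$ tends to zero as $t\to\infty$.
\end{enumerate}
\end{theorem}

\paragraph{}
These are the two conclusions proved by Gilra and Gerstner, whose variables are $\tilde\epsilon=\tau_s z$ and $(\psi,\phi)=W-W^*$. The complete proof is in Methods subsections \ref{sec:stability} and \ref{sec:convergence}.

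\subsection*{The same argument covers a slower error filter}

\paragraph{}
Rule \eqref{eq:rule} is the one analyzed in the original proof. In the original simulations, the error entering the rule was instead filtered over 200 ms, while $\tau_s$ was 20 ms. Both conclusions hold for that rule too, provided that $k>1.74\,L$. Supplementary subsection \ref{sec:slow} proves this for an arbitrary filter time constant, with the corresponding threshold.

\section{Discussion}

\paragraph{}
The original argument must know that the network follows the reference before it can analyze learning. For that purpose it assumes that the weights are bounded and change slowly. We keep the difference between the two networks in the error equation, where the feedback dominates it. Bounded weights and close following then come out as consequences, at any learning rate.

\paragraph{}
The stability half of our proof uses known ideas. The function $V$ is that of \citet{gg17}, up to a constant factor, and is classical \citep{na89}. Dominating a Lipschitz mismatch by feedback is standard for adaptive observers \citep{cr97}, and appears for dynamics prediction in section 4.1 of \citet{bs21}.

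\paragraph{}
The simplification relative to these works lies in the convergence half. The shortest earlier treatments known to us prove that a square-integrable function with bounded derivative tends to zero, and then verify both hypotheses for the error (\citealp{tao97}; \citealp{fw16}, Example 10). Here, these steps are replaced by differentiating $\mu V^2+\lambda q^2$ once. This device also has relatives. Tao's proof passes to a higher power of the error. That a one-sided derivative bound on a second function can suffice is known from Salvadori's theorem \citep{rhl77} and from the relaxed Barb\u{a}lat lemma of \citet{kc21}. Combining a function of $V$ with an auxiliary term is familiar from the construction of strict Lyapunov functions \citep{mm09}. Our contribution is the explicit combination, which makes all of these general results unnecessary for FOLLOW, together with the extension to the slower filter.

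\paragraph{}
Like the original theorem, ours concerns an idealized network. In a finite population of spiking neurons, relations \eqref{eq:auto}--\eqref{eq:smooth} hold only up to decoding error and spike noise. We make no claim about these residual terms, which can cause weight drift. Also as in the original, the error shown to vanish is the filtered one, and convergence of $W$ to $W^*$ is not asserted. Supplementary subsection \ref{sec:output} gives conditions under which the result carries over to the unfiltered error and to prediction without feedback.

\section{Methods}

\subsection{Network model and assumptions}
\label{sec:assumptions}

\paragraph{}
All signals are measurable and locally bounded. Thus $z$ and $W$ are locally Lipschitz, and relations involving derivatives are meant almost everywhere. The activities may jump. For neurons with refractory period $\tau_r$ they are automatically bounded, since $0\le r_j\le\tau_s^{-1}\sum_{n\ge0}e^{-n\tau_r/\tau_s}$. Bounded firing rates serve equally well.

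\paragraph{}
We compare our hypotheses with the six numbered assumptions in subsection 4.4 of the preprint \citep{gg17}. Equation \eqref{eq:auto} is their auto-encoder relation (assumption 1), with the decoding error neglected as it is there. Equation \eqref{eq:target} is the same relation for their target network (assumption 2). Observability (assumption 3) makes $\epsilon$ available. We do not need to impose bounds on the weights, the command or the reference (assumptions 5 and 6).

\paragraph{}
Inequality \eqref{eq:smooth} comes from the smoothness assumption made in their Jacobian calculation. There, the recurrent drive is treated as a function of the encoded output, with derivative bounded by a constant $B_2$. Slow dynamics (assumption 4) allow this output to be identified with its filtered version $y=E(\hat x*\kappa)$, the state variable of their network equation. We apply the assumption to the weights $W^*$ alone. The two networks share their neurons and their command, so
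\[
W^*r=G(y,t),\qquad W^*r^*=G(y^*,t),\qquad y^*=E(x*\kappa),
\]
for one function $G$. Since $y^*-y=z$, the mean value inequality gives \eqref{eq:smooth}, where $L$ is the bound $B_2$ on $\partial G/\partial y$, taken in operator norm.

\paragraph{}
It is enough to have this derivative bound within a fixed distance $\delta$ of $y^*$. Indeed, if $B_1$ bounds $|W^*r|$ and $|W^*r^*|$, then \eqref{eq:smooth} holds everywhere with $L=\max(B_2,2B_1/\delta)$. Thus $k+1>L$ is a precise form of their condition $k\gg\max(1,B_1,B_2)$. Their Lyapunov calculation itself is carried out after replacing $r^*$ by $r$. That reduced system is the case $L=0$ of our theorem, which needs no smoothness and covers every $k>-1$.

\subsection{Proof of uniform stability}
\label{sec:stability}

\paragraph{}
Put $\Psi=W-W^*$. Inserting \eqref{eq:auto} and \eqref{eq:target} into \eqref{eq:filter} gives
\begin{equation}\label{eq:error}
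\tau_s\dot z=-(k+1)z+W^*(r^*-r)-\Psi r .
\end{equation}
We measure the output error and the weight error by
\[
q=\tau_s|z|^2,\qquad p=\sum_{i,j}\Psi_{ij}^2/\eta_j,\qquad V=p+q .
\]
The learning rule \eqref{eq:rule} yields $\dot p=2z\cdot\Psi r$. Taking the scalar product of \eqref{eq:error} with $2z$ and using \eqref{eq:smooth}, we find $\dot q\le-\lambda q-\dot p$, where $\lambda=2(k+1-L)/\tau_s>0$. In other words,
\begin{equation}\label{eq:first}
\dot V\le-\lambda q .
\end{equation}
Hence $V(t)\le V(t_0)$. This proves (i), with $C$ the ratio of the largest to the smallest of the coefficients $\tau_s$ and $1/\eta_j$.

\subsection{Proof of convergence of the error}
\label{sec:convergence}

\paragraph{}
Since $r$ is bounded, we can fix $\mu>0$ with $\sum_j\eta_jr_j^2\le\mu^2\tau_s$ at all times. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
\dot q\le-\dot p=-2\sum_{i,j}\Psi_{ij}z_ir_j\le2\mu\sqrt{pq}\le\mu V .
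\end{equation}
Now let $U=\mu V^2+\lambda q^2$. By \eqref{eq:first} and \eqref{eq:second},
\begin{equation}\label{eq:U}
\dot U\le2\mu V(-\lambda q)+2\lambda q(\mu V)=0 .
\end{equation}
Both $U$ and $V$ are non-negative and non-increasing, so both have limits. Therefore $q=\sqrt{(U-\mu V^2)/\lambda}$ has a limit. If this limit were positive, \eqref{eq:first} would eventually make $V$ negative. So $q\to0$, which proves (ii). \qed

\paragraph{}
The same quantity shows that the network follows the reference from the start of learning. If $z(t_0)=0$, then $\lambda q(t)^2\le U(t_0)=\mu\,p(t_0)^2$ for all $t\ge t_0$. Since $\lambda$ grows with $k$ while $\mu$ depends only on the learning rates, $\tau_s$ and the bound on activity, a large gain keeps the error uniformly small.

\section{References}
\renewcommand\refname{\vskip -1cm}
\begin{thebibliography}{99}

\bibitem[Alemi et~al.(2017)]{alemi17}
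A.~Alemi, C.~K. Machens, S.~Den\`eve and J.-J. Slotine.
Learning arbitrary dynamics in efficient, balanced spiking networks using local plasticity rules. arXiv:1705.08026, 2017.

\bibitem[Boffi and Slotine(2021)]{bs21}
N.~M. Boffi and J.-J.~E. Slotine.
Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. \emph{Neural Computation} 33, 2021. arXiv:1912.13154.

\bibitem[Cho and Rajamani(1997)]{cr97}
Y.~M. Cho and R.~Rajamani.
A systematic approach to adaptive observer synthesis for nonlinear systems. \emph{IEEE Transactions on Automatic Control} 42:534--537, 1997.

\bibitem[Farkas and Wegner(2016)]{fw16}
B.~Farkas and S.-A. Wegner.
Variations on Barb\u{a}lat's lemma. \emph{American Mathematical Monthly} 123, 2016. arXiv:1411.1611.

\bibitem[Gilra and Gerstner(2017)]{gg17}
A.~Gilra and W.~Gerstner.
Predicting non-linear dynamics by stable local learning in a recurrent spiking neural network. arXiv:1702.06463, 2017. Revised version: \emph{eLife} 6:e28295.

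\bibitem[Gilra and Gerstner(2018)]{gg18}
A.~Gilra and W.~Gerstner.
Non-linear motor control by local learning in spiking neural networks. \emph{International Conference on Machine Learning}, 2018. arXiv:1712.10158.

\bibitem[Ioannou and Sun(2012)]{is12}
P.~Ioannou and J.~Sun. \emph{Robust Adaptive Control}. Dover, 2012.

\bibitem[Karafyllis and Chaillet(2021)]{kc21}
I.~Karafyllis and A.~Chaillet.
Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barb\u{a}lat's lemma. \emph{Automatica} 132, 2021. arXiv:2012.07607.

\bibitem[Malisoff and Mazenc(2009)]{mm09}
M.~Malisoff and F.~Mazenc. \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\bibitem[Narendra and Annaswamy(1989)]{na89}
K.~S. Narendra and A.~M. Annaswamy. \emph{Stable Adaptive Systems}. Prentice Hall, 1989.

\bibitem[Rouche et~al.(1977)]{rhl77}
N.~Rouche, P.~Habets and M.~Laloy. \emph{Stability Theory by Liapunov's Direct Method}. Springer, 1977.

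\bibitem[Tao(1997)]{tao97}
G.~Tao. A simple alternative to the Barb\u{a}lat lemma. \emph{IEEE Transactions on Automatic Control} 42:698, 1997.

\end{thebibliography}

\section{Supplementary Material}

\paragraph{}
The following additions are not used in the proof of the theorem.

\subsection{Learning with a different error filter}
\label{sec:slow}

\paragraph{}
Let $v$ be the projected error filtered with a time constant $T>0$, and let it replace $z$ in the learning rule:
\begin{equation}\label{eq:slowrule}
T\dot v=-v+E\epsilon,\qquad \dot W_{ij}=\eta_j\,v_i\,r_j .
\end{equation}
This is equation (2) of \citet{gg17}, with constant factors absorbed into $\eta_j$.

\begin{proposition}
In the theorem, replace \eqref{eq:rule} by \eqref{eq:slowrule}, and replace the gain condition by
\[
k>L\,\frac{T+\tau_s}{2\sqrt{T\tau_s}} .
\]
Then $(z,v,W)=(0,0,W^*)$ is globally uniformly stable, and $z$ and $v$ tend to zero.
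\end{proposition}

\begin{proof}
Keep $\Psi$ and $p$ as before and write $m=W^*(r^*-r)$, so that $E\epsilon=-kz+m-\Psi r$ and $|m|\le L|z|$. Redefine
\[
q=T|v|^2+\tau_s|z|^2,\qquad V=p+T|v|^2+\frac{k}{T+\tau_s}\,|Tv-\tau_sz|^2 .
\]
Since $k>0$, $V$ is a positive definite quadratic form in $(z,v,\Psi)$ with constant coefficients. From \eqref{eq:filter} and \eqref{eq:slowrule},
\begin{align*}
\frac{d}{dt}\bigl(p+T|v|^2\bigr)&=2v\cdot(\Psi r+E\epsilon-v)=-2k\,v\cdot z+2v\cdot m-2|v|^2,\\
\frac{d}{dt}|Tv-\tau_sz|^2&=2(Tv-\tau_sz)\cdot(z-v)=2(T+\tau_s)\,v\cdot z-2q .
\end{align*}
The terms in $v\cdot z$ cancel in $\dot V$. Moreover, $2v\cdot m\le2L|v||z|\le Lq/\sqrt{T\tau_s}$. Hence
\[
\dot V\le-\lambda q,\qquad \lambda=\frac{2k}{T+\tau_s}-\frac{L}{\sqrt{T\tau_s}}>0,
\]
which gives global uniform stability. Next,
\[
\dot q\le2(v+z)\cdot E\epsilon\le2\bigl(|v|+|z|\bigr)\bigl((k+L)|z|+|\Psi||r|\bigr)\le\mu V
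\]
for some constant $\mu>0$, because $r$ is bounded and each of $|v|$, $|z|$, $|\Psi|$ is at most a constant times $\sqrt V$. Equation \eqref{eq:U} and the lines after it now give $q\to0$.
\end{proof}

\paragraph{}
For $T=10\,\tau_s$, the factor multiplying $L$ in the gain condition is $11/(2\sqrt{10})<1.74$.

\subsection{Unfiltered error and prediction without feedback}
\label{sec:output}

\paragraph{}
Random encoders have full column rank almost surely when there are at least as many neurons as output dimensions. In that case, $z\to0$ implies that $\bar\epsilon=\epsilon*\kappa$ tends to zero. Removing the filter requires a further hypothesis, since an isolated spike moves the readout by a fixed amount. Suppose that $\epsilon$ is uniformly continuous, with modulus $\omega$. From $\epsilon=\bar\epsilon+\tau_s\dot{\bar\epsilon}$ we get, for every $h>0$,
\[
|\epsilon(t)|\le\omega(h)+\frac1h\left|\int_t^{t+h}\bar\epsilon(t')\,dt'+\tau_s\bigl(\bar\epsilon(t+h)-\bar\epsilon(t)\bigr)\right| .
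\]
Letting $t\to\infty$ and then $h\to0$ shows that $\epsilon\to0$. This is the averaging step of \citet{fw16}.

\paragraph{}
Finally, in the setting of the theorem, suppose that $r=a(y,t)$ with $a$ Lipschitz in $y$, uniformly in $t$. At a time $s$, freeze the weights and remove the feedback, leaving the command unchanged. By \eqref{eq:auto}, the state $y^\circ$ of this open-loop network satisfies
\[
\tau_s\dot y^\circ=-y^\circ+W(s)\,a(y^\circ,t),\qquad y^\circ(s)=y(s).
\]
The state $y$ of the network that continues to learn solves the same equation with the extra term $kz+(W(t)-W(s))r$. On an interval $[s,s+H]$, rule \eqref{eq:rule} bounds this term by $(|k|+H\mu^2\tau_s)\sup_{t\ge s}|z(t)|$, with $\mu$ as in subsection \ref{sec:convergence}. This bound tends to zero as $s\to\infty$ by (ii). By (i), the Lipschitz constant of the equation is bounded independently of $s$. Gr\"onwall's inequality and $y^*-y=z$ therefore give
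\[
\sup_{s\le t\le s+H}|y^\circ(t)-y^*(t)|\to0\qquad(s\to\infty).
\]
Thus, after sufficiently long learning, the network predicts the filtered reference without feedback, to any accuracy and over any fixed horizon $H$.

\end{document}
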